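# EXACT PENALTIES FOR SPARSE, LOW-RANK AND NONNEGATIVE OPTIMIZATION: LOCAL SOLUTIONS AND SHARP EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsity, low rank and nonnegativity are often required of the same matrix. Zhao, Liu, So and Ma proved that Ky Fan norm penalties preserve the global and local solutions of five constrained problems, none of which couples the rank constraint with a second constraint. We extend their theorem to every combination of row sparsity, rank and nonnegativity, without any constraint qualification. When rank and nonnegativity are coupled, the usual penalty can fail for every penalty parameter, and we determine the power to which it must be raised. For Lipschitz objectives, the power $1/2$ preserves both solution sets and leaves no infeasible critical point. Its weight is of order $k^{1/4}$ for rank $k$, whatever the matrix size, and this order is optimal. If the gradient is also Lipschitz, the power $2/3$ preserves both solution sets, although it gives no error bound. Both powers are optimal, the second even for infinitely differentiable objectives.

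**Index Terms**— sparsity-constrained optimization, nonnegative low-rank matrices, exact penalization, local solutions, error bound

## 1. INTRODUCTION

Structured matrices often have several structures at once. Images and count data are nonnegative and close to low rank, which motivates nonnegative low-rank approximation [2]. Feature selection adds the requirement that only a few rows be nonzero.

Penalty methods move such constraints into the objective. Since the resulting problem is nonconvex, one wants it to have the same local solutions as the original problem, as well as the same global ones. Zhao, Liu, So and Ma [1, Prop. 2] proved this for $K$-Lipschitz objectives and any penalty parameter $\lambda>K$. Their theorem covers vector sparsity and group sparsity, each with or without nonnegativity, and the rank constraint alone. The argument shrinks the unwanted components of an infeasible point. It does not apply to nonnegative low-rank matrices, because shrinking the small singular values can create negative entries.

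In this work, we prove the same conclusion for all combinations of these constraints (Proposition 2). For smooth objectives, we obtain it with a penalty that is too small to be an error bound function (Proposition 3). Both results rest on a description of the nonnegative matrices at which the singular value tail is hard to decrease. Explicit examples show that neither exponent can be improved (Proposition 4).

## 2. BACKGROUND

Let $\mathcal C$ be $\mathbb R^{m\times n}$ or $\mathbb R_+^{m\times n}$, and let $1\le s\le m$ and $1\le k\le\min\{s,n\}$. We consider

$$\min_{X\in\mathcal A}f(X),\qquad \mathcal A=\{X\in\mathcal C\mid \|X\|_{2,0}\le s,\ \operatorname{rank}(X)\le k\},\tag{1}$$

where $\|X\|_{2,0}$ is the number of nonzero rows. The penalized problem is

$$\min_{X\in\mathcal C}F_\lambda(X):=f(X)+\lambda h(X).\tag{2}$$

Distances and Lipschitz constants refer to the Frobenius norm. We write $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_2$ for the Euclidean or spectral norm.

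The standard residuals of the two constraints [3, 4] are

$$\rho(X)=\text{the sum of the } m-s \text{ smallest Euclidean row norms of }X,\qquad \tau(X)=\sum_{i>k}\sigma_i(X).$$

The five cases of [1] arise as follows. Vector sparsity is $n=k=1$, and group sparsity is $k=\min\{s,n\}$. Both use $h=\rho$ and either choice of $\mathcal C$. The rank constraint is $s=m$ with $\mathcal C=\mathbb R^{m\times n}$, and it uses $h=\tau$.

The difficulty lies in what we call the **coupled case**:

$$\mathcal C=\mathbb R_+^{m\times n},\qquad 2\le k<\min\{s,n\}.$$

## 3. PROPOSED METHOD

We first isolate what has to be proved about a penalty.

### 3.1. Slopes and Exact Penalization

**Definition 1** (see [5]). The *slope* of $F:\mathcal C\to\mathbb R$ at $X\in\mathcal C$ is

$$|\nabla F|(X)=\limsup_{Y\to X,\ Y\in\mathcal C\setminus\{X\}}\frac{\max\{F(X)-F(Y),0\}}{\|X-Y\|_F}.$$

The slope vanishes at local minimizers, and adding a $K$-Lipschitz function changes it by at most $K$. If $g$ is continuous, $g(X)>0$ and $\theta>0$, then $|\nabla g^\theta|(X)=\theta g(X)^{\theta-1}|\nabla g|(X)$.

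The next statement is a variant of the standard exact penalty argument [6, Sec. 9.1].

**Proposition 1.** *Let $h:\mathcal C\to[0,\infty)$ be continuous with zero set $\mathcal A$. Suppose that*

(i) *every local solution of (2) lies in $\mathcal A$;*

(ii) *for each $X\in\mathcal C$ there is $Z(X)\in\mathcal A$ with $f(Z(X))\le F_\lambda(X)$, and $\|Z(X)-X\|_F\to0$ as $h(X)\to0$.*

*Then (1) and (2) have the same global solutions and the same local solutions.*

An *error bound function*, meaning one that also satisfies $h\ge\operatorname{dist}(\cdot,\mathcal A)$ on $\mathcal C$, gives (ii) when $f$ is $K$-Lipschitz and $\lambda>K$. We will see that an error bound is neither sufficient for (i) nor, for smooth $f$, necessary for (ii). All proofs are in the Appendix.

### 3.2. Exact Penalization for Lipschitz Objectives

We begin with an elementary distance estimate.

**Lemma 1.** *For every $X\ge0$ there is $Z\ge0$ with $\operatorname{rank}(Z)\le k$ and $\|Z-X\|_F\le3\sqrt{\|X\|_F\,\tau(X)}$.*

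To control local solutions, we need to know which rows and columns carry the tail. Suppose that $\tau=\tau(X)>0$. Fix a singular value decomposition (SVD) and write $X=H+E$, where $H$ consists of the first $k$ terms and $E=U_2\Sigma_2V_2^\top$ of the others. Then

$$E=\tau PQ^\top,\qquad P=U_2(\Sigma_2/\tau)^{1/2},\qquad Q=V_2(\Sigma_2/\tau)^{1/2}.$$

The *tail vectors* $a\in\mathbb R_+^m$ and $b\in\mathbb R_+^n$ list the row norms of $P$ and $Q$. They satisfy

$$\|a\|_2=\|b\|_2=1,\qquad |E_{ij}|\le\tau a_ib_j.\tag{3}$$

For $r\in\{0,1\}$, put

$$w_r(X)=\sqrt{r+\|X\|_F^2},\qquad g_r(X)=w_r(X)\,\tau(X).$$

The key lemma says that if $g_r$ has a small slope, then the tail is concentrated on small rows and small columns. It also gives a sharper bound on their intersection.

**Lemma 2.** *Let $\mathcal C=\mathbb R_+^{m\times n}$. Let $X\in\mathcal C$ satisfy $\tau=\tau(X)>0$ and $|\nabla g_r|(X)\le\varepsilon$. Then $\tau\le\varepsilon$. Moreover, for every $\gamma\in(0,1)$ there are diagonal matrices $D,D'$ with entries in $\{0,1\}$ such that*

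$$\|(I-D)a\|_2^2\le\gamma,\qquad\|(I-D')b\|_2^2\le\gamma,\tag{4}$$

$$\max\{\|DX\|_F^2,\|XD'\|_F^2\}\le(50k/\gamma+1)\,\varepsilon^2,\tag{5}$$

$$\|DXD'\|_F\le(2/\gamma+1)\sqrt k\,\big(\tau+20\varepsilon^2/w_r(X)\big).\tag{6}$$

Our first main result uses the penalty $h=\rho+\varphi$, where

$$\varphi(X)=\begin{cases}0,&k=\min\{s,n\},\\[2pt] 9k^{1/4}\sqrt{\|X\|_F\,\tau(X)},&\text{in the coupled case},\\[2pt] \tau(X),&\text{otherwise}.\end{cases}\tag{7}$$

**Proposition 2.** *Let $f$ be $K$-Lipschitz on $\mathcal C$, let $h=\rho+\varphi$ with $\varphi$ as in (7), and let $\lambda>K$. Then (1) and (2) have the same **global** solutions and the same **local** solutions. Moreover,*

$$|\nabla F_\lambda|(X)\ge\lambda-K\qquad\text{for all }X\in\mathcal C\setminus\mathcal A.\tag{8}$$

*In particular, every critical point of (2), in the sense of the limiting subdifferential, lies in $\mathcal A$.*

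In the five cases of [1], the penalty and the threshold are the ones used there. Thus Proposition 2 contains [1, Prop. 2].

### 3.3. Exact Penalization for Smooth Objectives

We now assume that $f$ is differentiable and that

$$\|\nabla f(X)\|_F\le K,\qquad\|\nabla f(X)-\nabla f(Y)\|_F\le K\|X-Y\|_F\qquad\text{for all }X,Y\ge0.\tag{9}$$

An example is the regression loss of [1], $f(X)=\sqrt{\|A\operatorname{vec}(X)-y\|_2^2+\epsilon}$, with $K=\max\{\|A\|_2,\|A\|_2^2/\sqrt\epsilon\}$.

For such $f$, one can do better than moving to the nearest feasible point. Lemma 2 suggests two moves: double the small rows and delete the small columns, or do the reverse. Each reduces the tail, and their first-order effects on $f$ nearly cancel. Hence one of them is cheap. Iterating this choice gives the following estimate.

**Lemma 3.** *Assume (9). For every $X\ge0$ there is $Z\ge0$ with $\operatorname{rank}(Z)\le k$ and*

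$$f(Z)\le f(X)+100Kk^{1/3}g_1(X)^{2/3}.$$

*The matrix $Z$ can be chosen so that $\|Z-X\|_F\to0$ as $g_1(X)\to0$.*

Infeasible local solutions are then excluded by a direction of negative curvature. This gives our second main result.

**Proposition 3.** *In the coupled case, assume (9) and let*

$$h(X)=\rho(X)+100k^{1/3}\big(1+\|X\|_F^2\big)^{1/3}\,\tau(X)^{2/3}.\tag{10}$$

*For every $\lambda>K$, problems (1) and (2) have the same **global** solutions and the same **local** solutions.*

### 3.4. Related Work

Besides [1], the closest result is that of Yagishita and Gotoh [7]. They prove feasibility of directional stationary points for trimmed $\ell_1$ and truncated nuclear norm penalties, allowing certain additional constraints. Our treatment of $\rho$, and of $\tau$ outside the coupled case, is the shrinking argument of [1, 7].

For a rank constraint intersected with another set, Bi and Pan [8] obtain exactness of $\tau$ from an error bound that is linear in $\tau$. They verify this bound for norm balls, density matrices and correlation matrices. Qian, Pan and Liu [9] give normal cone criteria for it, with examples among nonnegative and positive semidefinite matrices. Rank-one doubly nonnegative sets are treated in [10]. This approach cannot cover the coupled case, where Proposition 4(a) rules out a linear error bound.

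Hölder error bounds for general rank-constrained affine sets appear in [11], with an exponent that is exponentially small in the dimensions. Square-root error bounds and the associated penalties are known for the nonnegative Stiefel manifold [12, 13], which is a different constraint set. To our knowledge, these works contain neither the equivalence of local solutions in the coupled case nor the exponent $2/3$.

The perturbed minimization in the proof of Lemma 3 is Ekeland's device [14]. Its use together with slopes is standard [5].

## 4. TIGHTNESS RESULTS

For $\varphi:\mathcal C\to[0,\infty)$, write $\varphi=o(\tau^\theta)$ if $\varphi$ vanishes wherever $\tau$ does and $\varphi/\tau^\theta\to0$ as $\tau\downarrow0$, uniformly on bounded sets. This includes every power $\tau^{\theta'}$ with $\theta'>\theta$, multiplied by any locally bounded nonnegative weight.

We say that a penalty *fails for $f$* if both of the following hold for every $\lambda>0$:

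- some global solution of (1) is not a local solution of (2);
- no point of $\mathcal A$ is a global solution of (2).

**Proposition 4.** *Fix any $m,n,s,k$ in the coupled case.*

(a) *There is a $1$-Lipschitz $f$ for which every penalty $\rho+\varphi$ with $\varphi=o(\tau^{1/2})$ fails.*

(b) *There is a compactly supported $C^\infty$ function $f$ for which every penalty $\rho+\varphi$ with $\varphi=o(\tau^{2/3})$ fails.*

(c) *If the constant $9$ in (7) is replaced by $1$, there are a convex $1$-Lipschitz $f$ and a $\lambda>1$ for which (2) has a strict local solution outside $\mathcal A$.*

By Propositions 2 and 4, the usual penalty $\rho+\tau$ can fail only in the coupled case, and there it fails even for smooth objectives. Part (a) also shows that no multiple of (10) is an error bound function.

Part (c) separates the global and local thresholds, which agree in [1]. Deleting the $m-s$ smallest rows and applying Lemma 1 shows that $\rho+3\sqrt{\|X\|_F\tau}$ is an error bound function. Hence the weight $3$ preserves global solutions for every $k$. Preserving local solutions requires a weight of order $k^{1/4}$.

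## 5. CONCLUSION

We have extended the equivalence of global and local solutions in [1] to all combinations of row sparsity, rank and nonnegativity. In the coupled case, the best exponent of the singular value tail is $1/2$ for Lipschitz objectives and $2/3$ for smooth ones. The weights do not depend on the matrix size, and the first is optimal within a factor of $9$. We have not determined whether the order $k^{1/3}$ in (10) is optimal, nor studied algorithms for the new penalties.

## 6. APPENDIX

We use the following standard facts; see [15] for the first three.

- **(F1)** $\tau(X)=\min\{\|X-Z\|_*\mid\operatorname{rank}(Z)\le k\}$.
- **(F2)** Multiplying a matrix on either side by a matrix of spectral norm at most $1$ increases none of its singular values.
- **(F3)** A nonnegative matrix has an SVD whose first left and right singular vectors are nonnegative (Perron–Frobenius).
- **(F4)** If $B\ge0$, and positive vectors $u,v$ satisfy $Bv\le cu$ and $B^\top u\le cv$, then $\|B\|_2\le c$ (Schur test).

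Let $\Lambda,\Lambda'$ be diagonal. In the notation of Section 3.2, (F1) and the inequality $\|B_1B_2^\top\|_*\le\|B_1\|_F\|B_2\|_F$ give

$$\tau(\Lambda X\Lambda')\le\|\Lambda E\Lambda'\|_*\le\tau(X)\,\|\Lambda a\|_2\,\|\Lambda'b\|_2.\tag{11}$$

### 6.1. Proof of Proposition 1

A local (global) solution of (2) lies in $\mathcal A$ by (i). Since $F_\lambda=f$ on $\mathcal A$, it is a local (global) solution of (1).

Conversely, let $\bar X$ be a local solution of (1). As $X\to\bar X$ in $\mathcal C$, we have $h(X)\to0$, and so $Z(X)\to\bar X$. For $X$ near $\bar X$, it follows that

$$F_\lambda(X)\ge f(Z(X))\ge f(\bar X)=F_\lambda(\bar X).$$

If $\bar X$ is a global solution, these inequalities hold for all $X\in\mathcal C$. ∎

### 6.2. Proof of Lemma 1

If $\tau=0$, take $Z=X$. If $\tau>\|X\|_F/4$, take $Z=0$. Otherwise, choose an SVD with $u_1,v_1\ge0$ by (F3), and set

$$Z=(\sqrt{\sigma_1}\,u_1+\sqrt\tau\,a)(\sqrt{\sigma_1}\,v_1+\sqrt\tau\,b)^\top+\sum_{i=2}^k\sigma_iu_iv_i^\top.$$

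This matrix has rank at most $k$. By (3),

$$Z-X=\sqrt{\sigma_1\tau}\,(av_1^\top+u_1b^\top)+(\tau ab^\top-E)\ge0.$$

Hence $Z\ge0$, and $\|Z-X\|_F\le2\sqrt{\sigma_1\tau}+2\tau\le3\sqrt{\|X\|_F\tau}$. ∎

### 6.3. Proof of Lemma 2

Write $w=w_r(X)$. For $0<t<1$ we have $g_r((1-t)X)\le(1-t)g_r(X)$. Therefore $\varepsilon\ge w\tau/\|X\|_F\ge\tau$.

*Step 1: a family of nonnegative directions.* Let $y\in\mathbb R_+^n$ and $z=Xy\ge0$. Let $\Lambda$ be diagonal, with $\Lambda_{ii}=z_i/(\tau a_i)$ if $a_i>0$ and $\Lambda_{ii}=0$ otherwise. Put

$$\Delta=zb^\top-\Lambda E.$$

By (3), $0\le\Delta\le2zb^\top$ entrywise. Thus $X+t\Delta\in\mathcal C$ for $t\ge0$, and $\|\Delta\|_F\le2\|z\|_2$. Since $z=Hy+Ey$,

$$X+t\Delta=H(I+tyb^\top)+(I-t\Lambda)E+tEyb^\top.$$

The first term has rank at most $k$. Using (F1), (11) and $\|E\|_2\le\tau$, we get

$$\tau(X+t\Delta)\le\tau\|a-t\Lambda a\|_2+t\tau\|y\|_2=\tau-t\big(a^\top z-\tau\|y\|_2\big)+O(t^2).$$

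Also $w_r(X+t\Delta)\le w+2t\|z\|_2$. Multiplying these bounds gives

$$g_r(X+t\Delta)\le g_r(X)-t\big[w(a^\top z-\tau\|y\|_2)-2\tau\|z\|_2\big]+O(t^2).$$

The slope assumption gives $g_r(X+t\Delta)\ge g_r(X)-2t\varepsilon\|z\|_2-o(t)$. Comparing the two and using $\tau\le\varepsilon$, we obtain

$$a^\top Xy\le\tau\|y\|_2+\frac{4\varepsilon}{w}\|Xy\|_2\qquad\text{for all }y\ge0.\tag{12}$$

*Step 2: two choices of $y$.* Take $y=X^\top a$ in (12). Since $\|X\|_2\le w$, this gives $\|X^\top a\|_2\le\tau+4\varepsilon\le5\varepsilon$. The same argument for $X^\top$ gives $\|Xb\|_2\le5\varepsilon$. Now take $y=b$ in (12). Altogether,

$$a^\top XX^\top a\le25\varepsilon^2,\qquad b^\top X^\top Xb\le25\varepsilon^2,\qquad a^\top Xb\le\nu:=\tau+\frac{20\varepsilon^2}{w}.\tag{13}$$

*Step 3: selecting rows and columns.* Define

$$\mathcal I=\Big\{i\ \Big|\ a_i>0,\ (XX^\top a)_i\le\tfrac{50\varepsilon^2}{\gamma}a_i,\ (Xb)_i\le\tfrac{2\nu}{\gamma}a_i\Big\},$$

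$$\mathcal J=\Big\{j\ \Big|\ b_j>0,\ (X^\top Xb)_j\le\tfrac{50\varepsilon^2}{\gamma}b_j,\ (X^\top a)_j\le\tfrac{2\nu}{\gamma}b_j\Big\}.$$

Let $D,D'$ be the diagonal indicator matrices of these sets. All vectors involved are nonnegative. By (13) and Markov's inequality, the indices violating either one of the two upper bounds in $\mathcal I$ carry at most $\gamma/2$ of $\sum_ia_i^2$. The same holds for $\mathcal J$, which proves (4).

Apply (F4) to $(XX^\top)_{\mathcal I\mathcal I}$ with $u=v=a_{\mathcal I}$, to $(X^\top X)_{\mathcal J\mathcal J}$ with $u=v=b_{\mathcal J}$, and to $X_{\mathcal I\mathcal J}$ with $u=a_{\mathcal I}$, $v=b_{\mathcal J}$. This yields

$$\max\{\|DX\|_2^2,\|XD'\|_2^2\}\le50\varepsilon^2/\gamma,\qquad\|DXD'\|_2\le2\nu/\gamma.$$

By (F2), each $B\in\{DX,XD',DXD'\}$ satisfies

$$\|B\|_F^2\le k\|B\|_2^2+\tau(B)^2\le k\|B\|_2^2+\tau^2.$$

Since $\tau\le\min\{\varepsilon,\nu\}$, both (5) and (6) follow. ∎

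### 6.4. Proof of Proposition 2

*Step 1: the row constraint.* Given $X\in\mathcal C$ and $t\in[0,1]$, obtain $X^{(t)}\in\mathcal C$ by multiplying the $m-s$ smallest rows of $X$ by $1-t$. The function $\varphi$ is nondecreasing in the singular values. Hence, by (F2),

$$\rho(X^{(t)})=(1-t)\rho(X),\qquad\varphi(X^{(t)})\le\varphi(X),\qquad\|X^{(t)}-X\|_F\le t\rho(X).\tag{14}$$

It follows that $|\nabla h|(X)\ge1$ whenever $\rho(X)>0$.

*Step 2: the rank constraint.* Suppose that $\rho(X)=0$ and $X\notin\mathcal A$. Then $\tau(X)>0$ and $k<\min\{s,n\}$. Fix $s$ rows containing all nonzero rows of $X$, and restrict attention to matrices supported on them. There $\rho=0$, and the restriction can only lower the slope. It therefore suffices to prove $|\nabla\varphi|(X)\ge1$ for $s\times n$ matrices.

Outside the coupled case, $\varphi=\tau$, and either $\mathcal C$ is the whole space or $k=1$. We may thus take $H\in\mathcal C$, using (F3) when $k=1$. For $t\in[0,1]$ we then have $X-tE\in\mathcal C$ and $\tau(X-tE)=(1-t)\tau(X)$. Since $\|E\|_F\le\tau(X)$, the claim follows.

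In the coupled case, let $\varepsilon=|\nabla g_0|(X)$, which is finite because $g_0$ is locally Lipschitz. Apply Lemma 2 with $r=0$ and $\gamma=1/3$, and put $p=\|Da\|_2^2\ge2/3$. For $t\in[0,1]$, the matrix $(I-tD)X$ is nonnegative and has Frobenius norm at most $\|X\|_F$. By (11),

$$g_0((I-tD)X)\le g_0(X)\sqrt{1-(2t-t^2)p}=g_0(X)\big(1-tp+O(t^2)\big).$$

Together with (5), this gives

$$\tfrac23\,g_0(X)\le\varepsilon\|DX\|_F\le\sqrt{151k}\,\varepsilon^2.$$

Since $\frac32\sqrt{151}<\frac{81}4$, we get $\varepsilon\ge\frac29k^{-1/4}\sqrt{g_0(X)}$. Therefore

$$|\nabla\varphi|(X)=\frac{9k^{1/4}\varepsilon}{2\sqrt{g_0(X)}}\ge1.$$

*Step 3: conclusion.* We have shown that $|\nabla h|\ge1$ on $\mathcal C\setminus\mathcal A$. This proves (8), and hence condition (i) of Proposition 1.

For (ii), first pass from $X$ to $X^{(1)}$. Within its $s$ retained rows, take $Z=X^{(1)}$, the matrix of Lemma 1, or the truncated SVD in $\mathcal C$, according to the three lines of (7). By (14), $Z\in\mathcal A$ and $\|Z-X\|_F\le h(X)$. Thus $f(Z)\le F_\lambda(X)$, and Proposition 1 applies.

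Finally, consider $F_\lambda$ extended by $+\infty$ outside $\mathcal C$. Every Fréchet subgradient at $X$ has norm at least $|\nabla F_\lambda|(X)$. Since $\mathcal A$ is closed, (8) shows that every limiting subgradient at a point of $\mathcal C\setminus\mathcal A$ has norm at least $\lambda-K$. ∎

### 6.5. Proof of Lemma 3

Write $g=g_1$ and $\delta_0=10^{-6}k^{-2}$. If $g(X)=0$, take $Z=X$. If $g(X)>\delta_0$, Lemma 1 gives $Z$ with

$$\|Z-X\|_F\le3g(X)^{1/2}\le30k^{1/3}g(X)^{2/3},$$

which suffices. For the remaining case, we iterate the following step.

**Claim.** *Let $0<\delta\le\delta_0$ and $\omega=k^{1/3}\delta^{2/3}$. If $X\ge0$ and $g(X)\le\delta$, there is $X'\ge0$ with*

$$g(X')\le\delta/2,\qquad f(X')\le f(X)+36.5K\omega,\qquad\|X'-X\|_F\le20\omega+\sqrt{17\omega}.$$

Put $\varepsilon=(\delta/k)^{1/3}/20$. Then

$$\delta/\varepsilon=20\omega,\qquad k\varepsilon^2=\omega/400,\qquad\sqrt k\,\delta\le\omega/100.$$

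Let $Y$ minimize the continuous coercive function $g(\cdot)+\varepsilon\|\cdot-X\|_F$ over the nonnegative matrices. Comparison with $X$ gives $g(Y)\le\delta$ and $\|Y-X\|_F\le20\omega$. The triangle inequality gives $|\nabla g|(Y)\le\varepsilon$. If $g(Y)=0$, take $X'=Y$.

Otherwise, apply Lemma 2 to $Y$ with $r=1$ and $\gamma=1/64$, and define

$$Y^+=(I+D)Y(I-D'),\qquad Y^-=(I-D)Y(I+D').$$

Entrywise, $0\le Y^\pm\le2Y$, so $w_1(Y^\pm)\le2w_1(Y)$. By (4) and (11), $\tau(Y^\pm)\le2\cdot\frac18\,\tau(Y)$. Hence $g(Y^\pm)\le\delta/2$.

The $(i,j)$ entry of $Y^\pm-Y$ has modulus $Y_{ij}$ if row $i$ or column $j$ is selected, and is zero otherwise. By (5),

$$\|Y^\pm-Y\|_F^2\le\|DY\|_F^2+\|YD'\|_F^2\le6402k\varepsilon^2\le17\omega.$$

The average displacement is $\frac12(Y^++Y^-)-Y=-DYD'$. Since $w_1\ge1$, we have $\tau(Y)\le\delta$, and (6) gives

$$\|DYD'\|_F\le129\sqrt k\,(\delta+20\varepsilon^2)\le129\Big(\frac1{100}+\frac1{20}\Big)\omega\le8\omega.$$

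By (9),

$$f(Y^\pm)\le f(Y)+\langle\nabla f(Y),Y^\pm-Y\rangle+\tfrac K2\|Y^\pm-Y\|_F^2.$$

Averaging these two inequalities, we find

$$\min\{f(Y^+),f(Y^-)\}\le f(Y)+8K\omega+8.5K\omega\le f(X)+36.5K\omega.$$

Taking $X'$ to be the better of $Y^+$ and $Y^-$ proves the claim.

Now apply the claim successively with $\delta=2^{-j}g(X)$ for $j=0,1,\dots$. The corresponding values of $\omega$ are $\omega_j=2^{-2j/3}k^{1/3}g(X)^{2/3}$. The total displacement is at most $\sum_j(20\omega_j+\sqrt{17\omega_j})$, which is finite and tends to zero with $g(X)$. So the iterates converge to some $Z\ge0$ with $g(Z)=0$, that is, $\operatorname{rank}(Z)\le k$. Finally,

$$f(Z)-f(X)\le\frac{36.5}{1-2^{-2/3}}\,K\omega_0\le100K\omega_0.\qquad∎$$

### 6.6. Proof of Proposition 3

Let $\varphi=100k^{1/3}g_1^{2/3}$, so that $h=\rho+\varphi$. This function is nondecreasing in the singular values, so (14) still holds. Assumption (9) is inherited by the restriction of $f$ to any $s$ rows.

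Passing to $X^{(1)}$ and applying Lemma 3 within its retained rows gives $Z\in\mathcal A$ with $f(Z)\le f(X)+Kh(X)$. Moreover, $\|Z-X\|_F\to0$ as $h(X)\to0$. This is condition (ii) of Proposition 1.

For (i), let $X$ be a local solution of (2). By (14) and $\lambda>K$, we have $\rho(X)=0$. Restrict to $s$ rows containing the nonzero rows of $X$, and suppose that $g:=g_1(X)>0$. Write $w=w_1(X)$ and $\omega=k^{1/3}g^{2/3}$.

Local optimality gives $|\nabla\varphi|(X)\le K/\lambda<1$. Hence

$$|\nabla g_1|(X)\le\varepsilon:=0.015\,(g/k)^{1/3}.$$

Apply Lemma 2 with $r=1$ and $\gamma=1/64$. The bound $\tau(X)\le\varepsilon$ becomes $\omega\le0.015w$, and (5) gives $\|DX\|_F^2\le3201k\varepsilon^2\le\omega$. Since $w\ge1$,

$$p:=\|Da\|_2^2\in[63/64,1],\qquad q:=\|DX\|_F^2/w^2\le0.015.$$

For $|t|<1$, the matrix $X_t=(I+tD)X$ is nonnegative. With $u=2t+t^2$, we have $w_1(X_t)^2=w^2(1+qu)$. By (11), $\tau(X_t)^2\le\tau(X)^2(1+pu)$. Therefore

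$$\varphi(X_t)\le100\omega\big[(1+pu)(1+qu)\big]^{1/3}=100\omega\Big[1+\tfrac23(p+q)t+\kappa t^2+O(|t|^3)\Big],$$

where

$$\kappa=\frac{(p+q)\big(3-4(p+q)\big)}9+\frac{4pq}3\le-0.1+0.02=-0.08.$$

Here we used that $x(3-4x)/9$ is decreasing for $x\ge3/8$ and is less than $-0.1$ at $x=63/64$.

By (9), $f(X_t)+f(X_{-t})-2f(X)\le Kt^2\|DX\|_F^2\le K\omega t^2$. Since $\varphi(X)=100\omega$, it follows that

$$F_\lambda(X_t)+F_\lambda(X_{-t})-2F_\lambda(X)\le(K-16\lambda)\,\omega t^2+O(|t|^3).$$

The right side is negative for small $t\ne0$, contradicting local optimality. Thus $X\in\mathcal A$, and Proposition 1 applies. ∎

### 6.7. Proof of Proposition 4

Put $N=k+1$, so that $3\le N\le\min\{s,n\}$. For $x,y,z\ge0$, let $X(x,y,z)$ have leading $N\times N$ block

$$\begin{pmatrix}1&x&0\\0&1&y\\z&0&0\end{pmatrix}\oplus I_{k-2}$$

and zeros elsewhere. Changing its $(3,3)$ entry to $-xyz$ makes the block singular. By (F1),

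$$\rho(X(x,y,z))=0,\qquad\tau(X(x,y,z))\le xyz.\tag{15}$$

For an arbitrary matrix $Z$, write $x=Z_{12}$, $y=Z_{23}$ and $z=Z_{31}$. Let $\ell$ be the sum of all other off-diagonal entries of its leading block. We claim that there are $M\ge1$ and a bounded open neighborhood $\mathcal U$ of $X(0,0,0)$ such that

$$xyz\le M\ell(\ell+y+z)\qquad\text{for all }Z\in\mathcal A\cap\mathcal U.\tag{16}$$

The leading block of such a $Z$ has determinant zero. Expand this determinant over permutations $\pi$, with $\mathcal U$ small.

- The terms with $\pi(3)=3$ sum to $Z_{33}$ times a cofactor close to $1$. This sum is nonnegative.
- The cycle $1\to2\to3\to1$ contributes $xyz\prod_{i=4}^NZ_{ii}\ge xyz/2$.
- Every other term contains an off-diagonal entry of row $3$ and one of column $3$. Unless these are $z$ and $y$, their product is at most $\ell(\ell+y+z)$. If they are $z$ and $y$, then $\pi$ moves some index $i\ge4$, so the term also contains an entry counted in $\ell$.

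All entries are bounded on $\mathcal U$. Hence each term of the third kind is $O(\ell(\ell+y+z))$, and (16) follows. We shrink $\mathcal U$ so that $x+y+z\le1$ on it.

*Part (a).* Let $f=-\operatorname{dist}(\cdot,\mathcal A)$. Every point of $\mathcal A$ solves (1), with value $0$. Fix $x_0>0$ with $X(x_0,0,0)\in\mathcal U$. Put $X_t=X(x_0,t,t)$ and $d_t=\operatorname{dist}(X_t,\mathcal A)$.

Let $t>0$ be small and suppose that $d_t\le t/2$. A nearest point $Z\in\mathcal A$ then lies in $\mathcal U$ and satisfies

$$x\ge x_0/2,\qquad y,z\in[t/2,3t/2],\qquad\ell\le Nd_t.$$

By (16), $x_0t^2/8\le MNd_t(N/2+3)t$. So in all cases $d_t\ge ct$ for small $t$, with a constant $c>0$.

By (15), $h(X_t)=o(t)$. For every $\lambda$, we thus have $F_\lambda(X_t)<0$ for all small $t>0$. Since $X_t\to X(x_0,0,0)\in\mathcal A$ and $F_\lambda=0$ on $\mathcal A$, the penalty fails.

*Part (b).* Put

$$S=x+y+z,\qquad R=x^2+y^2+z^2-2(xy+yz+zx).$$

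Schur's inequality for nonnegative numbers states that

$$x^3+y^3+z^3+3xyz\ge xy(x+y)+yz(y+z)+zx(z+x).$$

Equivalently, $SR\ge-9xyz$. Let $Z\in\mathcal A\cap\mathcal U$. If $\ell<S$, then (16) gives $xyz\le2M\ell S$, and so $R\ge-18M\ell$. If $\ell\ge S$, then $R\ge-S^2\ge-\ell$. Hence $R+18M\ell\ge0$ on $\mathcal A\cap\mathcal U$.

Choose a $C^\infty$ function $\chi\ge0$ with compact support in $\mathcal U$ and equal to $1$ near $X(0,0,0)$. Set $f=\chi\cdot(R+18M\ell)$. Then $f\ge0$ on $\mathcal A$, and $X(0,0,0)$ solves (1) with value $0$. However, (15) gives

$$F_\lambda(X(t,t,t))=-3t^2+o(t^2)<0$$

for every $\lambda$ and all small $t>0$. Thus the penalty fails.

*Part (c).* For small $t>0$, consider the positive definite $N\times N$ matrix

$$B_t=\begin{pmatrix}2&t\mathbf 1^\top\\t\mathbf 1&I_k\end{pmatrix}.$$

Its eigenvalues are $1$, with multiplicity $k-1$, and $(3\pm\sqrt{1+4kt^2})/2$. The smallest eigenvalue $\beta_t$ is simple and tends to $1$ as $t\to0$. It has a unit eigenvector $e_t$ whose last $k$ entries are equal and positive, and $e_t\to(0,\mathbf 1/\sqrt k)$.

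On $N\times N$ matrices, $\tau$ is the smallest singular value. Hence $g_0$ is differentiable at $B_t$, with gradient

$$G_t=\|B_t\|_F\,e_te_t^\top+\beta_tB_t/\|B_t\|_F.$$

This gradient is positive at every zero entry of $B_t$. Let $\widetilde G_t$ be obtained by setting those entries of $G_t$ to zero. For all $B\ge0$,

$$\langle G_t,B-B_t\rangle\ge-\|\widetilde G_t\|_F\|B-B_t\|_F.$$

Thus $|\nabla g_0|(B_t)\le\|\widetilde G_t\|_F$. As $t\to0$, we have $g_0(B_t)\to\sqrt{k+4}$ and

$$\|\widetilde G_t\|_F^2\to\frac4{k+4}+k\Big(\frac{\sqrt{k+4}}k+\frac1{\sqrt{k+4}}\Big)^2=4+\frac4k.$$

The slope of $k^{1/4}\sqrt{g_0}$ at $B_t$ is therefore at most

$$\Big(\frac{k+2+1/k}{k+4}\Big)^{1/4}+o(1).$$

Fix $t>0$ so small that this is less than $1$, and pad $B_t$ with zeros to an $m\times n$ matrix $\bar X$.

Let $h=\rho+k^{1/4}\sqrt{g_0}$. By (F2), $h(X)$ is at least the value of $k^{1/4}\sqrt{g_0}$ on the leading block of $X$, with equality at $\bar X$. Hence $|\nabla h|(\bar X)<1$. Choose $\lambda>1$ with $\lambda|\nabla h|(\bar X)<1$, and let $f(X)=\|X-\bar X\|_F$. Then $\bar X$ is a strict local solution of (2), and it has rank $k+1$. ∎
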